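\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{What Is a World-Model Query Worth? Local Data-Rate Theorems for Re-Planning under Model Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{What Is a World-Model Query Worth?}
\institute{}
\maketitle

\begin{abstract}
A predictive controller saves world-model queries by following a cached plan, but model mismatch eventually forces corrections. We determine how few queries these corrections can use. The plan is given, the mismatch is at most $\delta$ per step, and execution must stay within $\epsilon$ of the plan. In this tube the model is assumed to be within $\delta$ of a linear system that is uniformly controllable in the least possible number of steps. Its growth exponents are distinct and nonzero, the positive ones being $\lambda_1>\dots>\lambda_r$. In fixed dimension, as $\epsilon/\delta\to\infty$ and in the worst case over the conditioning of the system, the optimal number of queries per step scales as $H/\log(\epsilon/\delta)$. For a black-box model, $H$ is exactly $\lambda_1$ times an explicit function of the dimensions, and a deviation threshold attains it. If the drift is diagonal and one input channel controls the unstable modes, then $H=\Theta\big((\sum_j\sqrt{\lambda_j/j})^2\big)$ with absolute constants. If that drift is also known, $H$ is exactly the entropy $\sum_j\lambda_j$. The lower bounds hold for every controller, whatever its planner, trigger or use of randomness.
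\keywords{Adaptive replanning \and World models \and Query complexity \and Data-rate theorem \and Model predictive control.}
\end{abstract}

\section{Introduction}
Most of the computation in world-model predictive control goes into evaluating the model. Cheng et al.~\cite{adarep} reduce this cost with AdaReP, which follows a cached plan until the observed deviation exceeds a tolerance. They bound its dynamic regret in terms of the tolerance, the model mismatch and the sensitivity of the dynamics. The number of model queries, which is the quantity to be saved, is measured in their experiments but does not enter their theorems.

This leaves a basic question: \emph{for given tolerance, mismatch and sensitivity, how many queries does any controller need?} Counting replans does not answer it. A controller may replan rarely and thoroughly, or often and partially. It may share queries between replans, act without consulting the model, and learn from the real system at no charge. A lower bound has to cover all of these options.

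We answer the question when the model is nearly linear in the tolerated tube. With tolerance $\epsilon$ and mismatch $\delta$, the query rate is inversely proportional to $\log(\epsilon/\delta)$. The proportionality constant depends on what the controller knows about the drift, that is, the way deviations evolve when the plan is left unchanged. Three levels of knowledge give three different functions of the growth exponents, and each is matched by a different replanning schedule.

Under the assumptions of Section~\ref{sec:setup}, and as $\epsilon/\delta\to\infty$, our contributions are:
\begin{itemize}
\item For \textbf{black-box models}, we find the exact worst-case query rate. A deviation threshold combined with a shooting planner is optimal among all controllers.
\item For models with \textbf{unknown diagonal drift}, we find the rate up to absolute constants. Nested partial replans achieve it. It can exceed the rate suggested by the classical data-rate theorem by an unbounded factor.
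\item For models with \textbf{known diagonal drift}, we show that each query is worth exactly $\log(\epsilon/\delta)$ nats against the entropy of the system. An optimal controller makes single queries at regular intervals.
\end{itemize}

\section{Related Work}
\paragraph{Replanning and the cost of planning.}
The analysis in \cite{adarep} builds on the perturbation framework of Lin et al.~\cite{lin}, and deviation thresholds come from event-triggered control \cite{tabuada}. Recent papers study update budgets in time-varying MDPs \cite{musavi}, re-observation budgets for chaotic world models \cite{wang}, and the empirical balance between replanning frequency and search effort \cite{zhang}. Sample complexities exponential in the horizon are known for sampling-based planners \cite{pan,beaudin}. Other work bounds the data or cost needed to stabilize one unknown time-invariant system \cite{chen,hu,werner}. Here the linearization changes along the plan, so the cost recurs. We know of no earlier result that determines this recurring cost over all controllers as a function of tolerance and mismatch.

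\paragraph{Information limits of feedback.}
The data-rate theorem states that stabilization needs a communication rate of at least $\sum_j\lambda_j$, summed over the unstable modes \cite{tatikonda,nair}; see \cite{khojasteh} for event-triggered versions. Our controller sees the state exactly and each query returns real numbers, so that theorem does not apply. The closest precedent for our known-drift upper bound is that the least power needed for stabilization is governed by the product of the unstable eigenvalues \cite{braslavsky}. Sparse actuation is the subject of hands-off control \cite{nagahara}. Our lower bounds borrow two ideas. Adaptive products with a Gaussian matrix return fresh Gaussian vectors \cite{simchowitz,chen}, and a random input gain limits what unverified actions can achieve \cite{ranade}.

\section{Problem Setup}\label{sec:setup}
States $x_t\in\RR^n$ and actions $u_t\in\RR^m$, with $1\le m\le n$, are measured relative to a cached plan. Thus $x_0=0$, and $u_t=0$ means reusing the cached action. The environment follows $x_{t+1}=g_t(x_t,u_t)$ for $0\le t<T$.

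The controller observes $x_t$. Before choosing $u_t$ it may make finitely many adaptive \emph{queries}. A query names any step $s$ and any pair $(x,u)$, and returns the model prediction $\hat g_s(x,u)$. We write $N$ for the total number of queries, the NFE of \cite{adarep}. The cached plan and all other computation are free. Fix $0<\delta<\epsilon$ and put
\[
R\coloneqq\log(\epsilon/\delta).
\]
The \emph{tube} is the set $\norm{x},\norm{u}\le\epsilon$. Norms are Euclidean or spectral.

Fix exponents $\lambda_1>\dots>\lambda_r>0>\lambda_{r+1}>\dots>\lambda_n$, with $1\le r\le n$, and a constant $C\ge1$. Let $\Lambda=\mathrm{diag}(e^{\lambda_1},\dots,e^{\lambda_n})$ and $d=\lceil n/m\rceil$. We assume there are matrices $A_t,B_t$ of norm at most $C$ with the following properties, where $\Phi(t,s)=A_{t-1}\cdots A_s$.
\begin{description}
\item[(A1) Mismatch and local linearity.] In the tube,
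\[
\norm{g_t(x,u)-\hat g_t(x,u)}\le\delta,\qquad \norm{\hat g_t(x,u)-A_tx-B_tu}\le\delta .
\]
\item[(A2) Sensitivity.] The singular values satisfy $\sigma_i(\Phi(t,s))\le Ce^{\lambda_i(t-s)}$ for all $i$ and $s\le t$.
\item[(A3) Controllability.] The first $n$ columns of
\[
[\,B_{t+d-1},\ \Phi(t+d,t+d-1)B_{t+d-2},\ \dots,\ \Phi(t+d,t+1)B_t\,]
\]
form a matrix $\Gamma_t$ with $\norm{\Gamma_t^{-1}}\le C$.
\end{description}
If the plan is a rollout of a model with bounded second derivatives, the second part of (A1) holds for $\epsilon$ up to a constant times $\sqrt\delta$. Assumption (A2) refines the multi-step sensitivity of \cite{adarep} to one exponent per direction.

We consider three nested classes $\cB\supset\cD\supset\cK$.
\begin{description}
\item[Black box, $\cB$.] All instances satisfying (A1)--(A3).
\item[Diagonal drift, $\cD$.] In addition, each $A_t$ is diagonal and $|\Phi(t,s)_{ii}|\le Ce^{\lambda_i(t-s)}$. The first column $b_t$ of $B_t$ controls the unstable modes: for each $j\le r$ we have $|b_{t,j}|\ge1/C$, and the first $j$ rows of $[b_{t+j-1},\dots,\Phi(t+j,t+1)b_t]$ form a matrix whose inverse has norm at most $C$.
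\item[Known drift, $\cK$.] The instances of $\cD$ with $A_t=\Lambda$ for all $t$.
\end{description}
The last two describe latent models with a diagonal recurrence, whose coefficients are context-dependent in $\cD$ and fixed in $\cK$. The controller knows the class and its parameters. It is not given $B_t$, nor $A_t$ outside $\cK$.

\section{Optimal Query Rates under Model Mismatch}
This section states the results and explains the mechanisms. All proofs are in the appendix.

\subsection{Three rate laws}
Define
\[
h\coloneqq\sum_{j=1}^r\lambda_j,\qquad S\coloneqq\sum_{j=1}^r\sqrt{\lambda_j/j},\qquad Q\coloneqq\sum_{k=0}^{d-1}(n-km+1).
\]
For example, $Q=n+1$ when $m=n$, and $Q=n(n+3)/2$ when $m=1$. Assign constants $H^-\le H^+$ to each class as follows.
\begin{center}
\setlength{\tabcolsep}{9pt}
\begin{tabular}{lccl}
\toprule
Class & $H^-$ & $H^+$ & Schedule achieving $H^+$\\
\midrule
Black box $\cB$ & $Q\lambda_1$ & $Q\lambda_1$ & one deviation threshold\\
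Diagonal drift $\cD$ & $S^2/100$ & $8S^2$ & nested partial replans\\
Known drift $\cK$ & $h$ & $h$ & evenly spaced single queries\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Achievability]\label{thm:upper}
Fix a class, $n,m,\lambda,C$ and $\eta>0$. For all sufficiently large $R$ and all $T$, some deterministic controller keeps every instance of the class in the tube and uses
\[
N\le(H^++\eta)\,T/R .
\]
\end{theorem}

\begin{theorem}[Converse]\label{thm:lower}
Fix a class, $n,m,\lambda$ and $\eta>0$. There is a constant $C$ such that the following holds for all sufficiently large $R$ and all $T\ge R^2$. For some distribution on instances of the class, all with linear $\hat g_t$, every randomized controller satisfies
\[
\Pr\Big(\sum_{t=0}^T\norm{x_t}^2\le\epsilon^2T\ \text{ and }\ N\le(H^--\eta)\,T/R\Big)\le\eta .
\]
\end{theorem}

The converse asks only for mean-square tracking and allows actions of any size. It therefore gives a regret bound. Take the cost $\sum_t\norm{x_t}^2+\sum_t\norm{u_t}^2$, and measure dynamic regret against the clairvoyant optimum for the true dynamics.

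\begin{corollary}[Regret at a given budget]\label{cor:regret}
Fix a class, $n,m,\lambda$ and $0<\eta<\min(1,H^-)$, and then a sufficiently large $C$. Restrict to linear models with $\norm{g_t-\hat g_t}\le\delta$ everywhere. For all small $q>0$ and all $T$ large in terms of $q$, the minimax expected regret of controllers with $N\le qT$ lies between
\[
\delta^2T\,e^{2(H^--\eta)/q}\qquad\text{and}\qquad\delta^2T\,e^{2(H^++\eta)/q}.
\]
\end{corollary}

The fixed-step regret bound in \cite{adarep} can grow exponentially with the reuse length. By Corollary~\ref{cor:regret}, exponential growth in the inverse budget is unavoidable for every controller.

\subsection{Three replanning schedules}
\paragraph{Black box.} The controller reuses the plan until the deviation exceeds $\epsilon/R$. It then spends $Q$ queries to return to within $O(\delta)$ of the plan, which buys about $R/\lambda_1$ steps of reuse. Cheaper partial corrections fail because the unknown drift leaks any remaining deviation into the fastest mode.

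\paragraph{Diagonal drift.} The $j$ fastest modes can now be reset with $2j$ queries, so slow modes can be corrected less often. However, correcting a fast mode disturbs the slower ones by a comparable amount. The modes must therefore share the logarithmic range $R$. Dividing it optimally produces the square roots in $S$.

\paragraph{Known drift.} Actions far apart in time can now be designed jointly. Algorithm~\ref{alg:single} changes one action coordinate every $\tau\approx R/h$ steps and cancels each disturbance with the next $r$ changes. Each change serves many disturbances at once and needs only one query.

\begin{algorithm}[t]
\caption{Single-query correction for known drift}\label{alg:single}
\begin{algorithmic}[1]
\Require Period $\tau$. Here $\Lambda_+$ is the leading $r\times r$ block of $\Lambda$, and $z^{\le r}$ is the vector of the first $r$ coordinates of $z$.
\State Set $c_t\gets0$ and $\hat b_t\gets\one$ (the all-ones vector) for all $t\ge0$
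\For{$s=0,\dots,T-1$}
\State Execute $u_s=c_se_1$ and observe $x_{s+1}$
\State $\hat w_s\gets(x_{s+1}-\Lambda x_s-c_s\hat b_s)^{\le r}$
\State Let $t_1<\dots<t_r$ be the first $r$ multiples of $\tau$ greater than $s$
\State For each $t_l<T$ not yet queried, set $\hat b_{t_l}\gets\hat g_{t_l}(0,\epsilon e_1)/\epsilon$
\State Solve $\Lambda_+^{-s}\hat w_s+\sum_{l}\beta_l\,\Lambda_+^{-t_l}\hat b_{t_l}^{\le r}=0$, and add $\beta_l$ to $c_{t_l}$ for each $l$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{One inequality behind the converses.} Let $F_j(t)$ be the wait from time $t$ until the queries suffice to cancel $j$ modes. Its precise definition depends on the class. Until then, a disturbance injected at time $t$ keeps growing at rate at least $\lambda_j$. With $F_0=0$, we prove that for most $t$
\[
\sum_{j=1}^r\lambda_j\big(F_j(t)-F_{j-1}(t)\big)\le R
\]
up to an arbitrarily small relative error. The three lower bounds follow by counting.

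\section{Analysis and Discussion}
\paragraph{Structure in the drift can remove most of the cost.}
Take $r=n$ and $\lambda_j=1/j$. The constant is $\Theta(\log n)$ for $\cK$ and $\Theta(\log^2n)$ for $\cD$, whatever the number of inputs. For $\cB$ it is $n+1$ with full actuation and $n(n+3)/2$ with one input.

\paragraph{Entropy does not always determine the rate.}
Since $\sum_{i\le j}\sqrt{\lambda_i/i}\ge\sqrt{j\lambda_j}$, we have $h\le S^2$. Cauchy--Schwarz gives $S^2\le h\sum_{j\le r}1/j$, with equality when $\lambda_j=1/j$. Knowing the modes without knowing their step-by-step multipliers can thus cost a factor of order $\log r$, and never more.

\paragraph{The results are local and asymptotic.}
They count the queries needed to hold a plan, not to find it, and they do not allow gradient queries. The required size of $R$ depends on $n$, $\lambda$, $C$ and $\eta$. The converse takes $C$ large, because unqueried actions can be useful when the input gain is predictable \cite{ranade}. We do not determine the rate for each fixed $C$, or the exact constant for $\cD$.

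\section{Conclusion}
For locally linear, uniformly controllable world models, the worst-case cost of holding a cached plan is of order $H/\log(\epsilon/\delta)$ queries per step when $\epsilon/\delta$ is large. For black-box models, no controller improves on threshold-triggered replanning at leading order. With diagonal drift, partial or evenly spread corrections can be far cheaper, and knowing the drift brings $H$ down to the entropy.

\appendix
\section{Overview}
Section~\ref{app:pre} fixes notation. Section~\ref{app:up} analyzes the three controllers and proves Theorem~\ref{thm:upper}. Section~\ref{app:inst} constructs the hard instances. Section~\ref{app:low} proves the waiting-time inequality, Theorem~\ref{thm:lower} and Corollary~\ref{cor:regret}.

\section{Theory and Algorithms}
\subsection{Preliminaries}\label{app:pre}
Throughout, $R$ is large. Hidden constants never depend on $R,T,\epsilon,\delta$ or the controller. Put $\Delta_j=\lambda_j-\lambda_{j+1}$ for $j<r$ and $\Delta_r=\lambda_r$. Summation by parts gives
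\begin{equation}\label{eq:abel}
\sum_j\Delta_j=\lambda_1,\qquad\sum_jj\Delta_j=h,\qquad
\sum_j\lambda_j(t_j-t_{j-1})=\sum_j\Delta_j(t_j-t_0),
\end{equation}
where all sums run over $1\le j\le r$.

\begin{lemma}[Weighted determinants]\label{lem:det}
Let $t_1\le\dots\le t_r$ and $z_1,\dots,z_r\in\RR^r$. Each term in the Leibniz expansion of $\det[\Lambda_+^{-t_1}z_1,\dots,\Lambda_+^{-t_r}z_r]$ has absolute value at most $e^{-\sum_l\lambda_lt_l}\prod_l\norm{z_l}$. If consecutive $t_l$ differ by at least $\tau$, this bound improves by a factor $e^{-\tau\min_j\Delta_j}$ for every term except the diagonal one.
\end{lemma}
\begin{proof}
The term of a permutation $\pi$ carries the weight $\exp(-\sum_l\lambda_{\pi(l)}t_l)$. Undoing an inversion at positions $l<l'$ lowers the sum by $(\lambda_{\pi(l')}-\lambda_{\pi(l)})(t_{l'}-t_l)\ge0$. \qed
\end{proof}

\subsection{The Controllers: Proof of Theorem~\ref{thm:upper}}\label{app:up}
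Let $R_-=R-2\log R$. In the tube, (A1) gives $x_{t+1}=A_tx_t+B_tu_t+w_t$ with $\norm{w_t}\le2\delta$. For each controller we show that the state and action are $O(\epsilon/R)$ provided all earlier ones were in the tube. By induction the tube is never left. In the first two constructions, a correction that cannot finish by time $T$ is skipped. Fewer than $n$ steps then remain, so the bounds change only by a constant factor.

\paragraph{Class $\cB$.}
Let $\theta=\epsilon/R$ and play $u_t=0$ until $\norm{x_t}>\theta$. At that time $\norm{x_t}=O(\theta)$. Roll the model out from $x_t$ to time $t+d$ with zero actions. For each of the $n$ action coordinates that index the columns of $\Gamma_t$, also roll out a pulse of size $\theta$ in that coordinate, starting from state $0$ at the step of the pulse. Step $t+d-1-k$ is visited by $n-km+1$ rollouts, so this takes $Q$ queries.

The rollouts stay in the tube. They give $\Phi(t+d,t)x_t$ up to $O(\delta)$ and $\Gamma_t$ up to $O(\delta/\theta)$. Solve the estimated linear system for actions that reach $0$, and execute them. By (A3) they are $O(\theta)$, and hence $\norm{x_{t+d}}=O(\delta)$. By (A2), $k$ further steps of reuse leave the state at $O(\delta e^{\lambda_1k})$. Each correction is therefore preceded by at least $R_-/\lambda_1$ steps of reuse, and $N\le Q\lambda_1T/R_-$.

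\paragraph{Class $\cD$.}
A \emph{burst of order $j$} at time $t$ lasts $j$ steps. For each of them, query $(\epsilon\one/\sqrt n,0)$ and $(0,\epsilon e_1)$. This determines the diagonal drift and the first input column up to $O(\delta/\epsilon)$. Execute the actions on the first channel that bring the estimated first $j$ coordinates to zero. These actions are $O(\norm{x_t^{\le j}})$, and afterwards $\norm{x_{t+j}^{\le j}}=O(\delta)$.

Let $\tau_j$ be the largest power of two not exceeding $\frac{R_-}{2S}\sqrt{j/\lambda_j}$. Then $\tau_j$ divides $\tau_{j+1}$, and $\tau_r/\tau_1=O(1)$. At each positive multiple $t$ of $\tau_1$, run a burst of order $\max\{j:\tau_j\mid t\}$. At other times reuse the plan. The number of queries is at most $\sum_j2T/\tau_j\le8S^2T/R_-$.

Put $\tau_0=0$ and $a_i=\sum_{l\le i}\lambda_l(\tau_l-\tau_{l-1})$. We claim that $|x_{t,i}|=O(\delta e^{a_i})$ for $i\le r$, except strictly inside bursts of order at least $i$. We use induction on $i$. Let $s$ be the start of the last completed burst of order at least $i$, or $0$ if there is none. Then $t-s\le\tau_i$, and coordinate $i$ was $O(\delta)$ after that burst. This residue and the later mismatch contribute $O(\delta e^{\lambda_i\tau_i})$, and $\lambda_i\tau_i\le a_i$.

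There have been $O(1)$ bursts since, each of some order $l<i$. Such a burst starts no earlier than $s+\tau_l$, and by induction its actions are $O(\delta e^{a_l})$. It contributes $O(\delta e^{a_l+\lambda_i(\tau_i-\tau_l)})=O(\delta e^{a_i})$. This proves the claim.

All actions are thus $O(\delta e^{a_r})$. So are the states inside bursts and the stable coordinates. Finally, reading $\lambda_{r+1}$ as $0$ in the next display,
\[
a_r=\sum_j\Delta_j\tau_j\le\frac{R_-}{S}\sum_j\sqrt j\,\big(\sqrt{\lambda_j}-\sqrt{\lambda_{j+1}}\big)
=\frac{R_-}{S}\sum_j\big(\sqrt j-\sqrt{j-1}\big)\sqrt{\lambda_j}\le R_- .
\]
Hence $\delta e^{a_r}\le\epsilon/R^2$.

\paragraph{Class $\cK$.}
Run Algorithm~\ref{alg:single} with $\tau=\lfloor R_-/h\rfloor$, so that $N\le T/\tau$. Each queried $\hat b_t$ is within $\delta/\epsilon$ of $b_t$, so $\norm{\hat w_s}\le3\delta$. By Lemma~\ref{lem:det} and $|b_{t,j}|\ge1/C$, the linear system for $\beta$ has a determinant of magnitude $\Omega(e^{-\sum_l\lambda_lt_l})$.

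In each numerator of Cramer's rule, one time $t_l$ is replaced by $s\ge t_1-\tau$. After sorting, the $k$th time is at least $t_k-\tau$. Lemma~\ref{lem:det} therefore gives $\beta_l=O(\delta e^{h\tau})$.

By superposition, $x_t^{\le r}$ is the sum over $s<t$ of
\[
\Lambda_+^{t-1-s}\hat w_s+\sum_{l:\,t_l<t}\beta_l\Lambda_+^{t-1-t_l}\hat b_{t_l}^{\le r}
=-\sum_{l:\,t_l\ge t}\beta_l\Lambda_+^{t-1-t_l}\hat b_{t_l}^{\le r},
\]
where $t_l$ and $\beta_l$ are those computed at step $s$. The right side involves only negative powers of $\Lambda_+$, and it vanishes when $t>s+r\tau$. So $x_t^{\le r}$ and $u_t$ are $O(\tau\delta e^{h\tau})=O(\epsilon/R)$. The stable coordinates obey the same bound. \qed

\subsection{Hard Instances and Probabilistic Tools}\label{app:inst}
Fix a small $\alpha>0$, to be chosen in terms of $\eta$, and then a small $\kappa>0$. Hidden constants may depend on both. Put
\[
W=\lceil2R/\lambda_r\rceil,\qquad L=\lceil\alpha R\rceil,\qquad M=40/(\alpha\lambda_r),\qquad\xi=e^{-R^{1/4}} .
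\]
For each step draw the following objects, all independently:
\begin{itemize}
\item a standard Gaussian $n\times(n+m)$ matrix $G_t=[G_t',G_t'']$, conditioned to have Frobenius norm at most $2n$ (an event of probability at least $1/2$);
\item a diagonal matrix $E_t$ with independent entries uniform on $[0,1]$;
\item a \emph{gain} $\gamma_t$ with $\log\gamma_t$ uniform on $[-M,0]$;
\item if $L\mid t$, a \emph{kick} $w_t$ uniform in the ball of radius $\delta$; otherwise $w_t=0$.
\end{itemize}
Let $B^\circ=[\Lambda^{k_1}\one,\dots,\Lambda^{k_m}\one]$, where $k_1=0$ and $k_{i+1}-k_i$ is the number of columns of $\Gamma_t$ that belong to channel $i$. Define $\hat g_t(x,u)=A_tx+B_tu$ and $g_t=\hat g_t+w_t$, with
\[
B_t=\gamma_t(B^\circ+\kappa G_t''),\qquad
A_t=\begin{cases}\Lambda&\text{for }\cK,\\ \Lambda(I-\kappa E_t)&\text{for }\cD,\\ e^{-\alpha}\Lambda+\kappa G_t'&\text{for }\cB.\end{cases}
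\]

\begin{lemma}[Admissibility]\label{lem:adm}
For small $\kappa$, every such instance lies in its class with $C=O(1)$, and $\norm{A_t^{-1}}=O(1)$. For $\cD$, $(A_t)_{ii}\ge e^{\lambda_i-2\alpha}$. For $\cB$, there are vectors $p_t$, depending only on $A_t,\dots,A_{T-1}$, with $1\le\norm{p_t}\le2$ and
\[
|p_{t+1}^\top A_tx|\ge e^{\lambda_1-2\alpha}|p_t^\top x|\quad\text{for all }x .
\]
\end{lemma}
\begin{proof}
At $\kappa=0$ and $\gamma_t=1$, we have $b_t=\one$, and all the required controllability matrices are Vandermonde matrices with distinct nodes, up to scaling and permuting columns. They stay uniformly invertible for small $\kappa$. The gains scale columns by factors in $[e^{-M},1]$. The remaining claims for $\cK$ and $\cD$ are immediate.

For $\cB$, let $\rho_i=e^{\lambda_i-\alpha}$ and $\nu=2n\kappa$. Take $\kappa$ so small that $5\nu\le\rho_i-\rho_{i+1}$ and $e^{\lambda_i-2\alpha}\le\rho_i-2\nu<\rho_i+2\nu\le e^{\lambda_i}$ for all $i$. This bounds $A_t^{-1}$ and gives (A2) for $\sigma_1$. For $i<n$, split $A_t$ into blocks after coordinate $i$ and define
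\[
X_T=0,\qquad J_t=A_t^{11}+X_{t+1}A_t^{21},\qquad X_t=J_t^{-1}(A_t^{12}+X_{t+1}A_t^{22}).
\]
If $\norm{X_{t+1}}\le\frac12$, then $\sigma_{\min}(J_t)\ge\rho_i-2\nu$ and
$\norm{X_t}\le\frac{\rho_{i+1}+3\nu}{2(\rho_i-2\nu)}\le\frac12$.
By construction $[I,X_{t+1}]A_t=J_t[I,X_t]$. So the kernels of $[I,X_t]$ are invariant and have codimension $i$. On them the last $n-i$ coordinates evolve by $A_t^{22}-A_t^{21}X_t$, whose norm is at most $e^{\lambda_{i+1}}$. Hence $\sigma_{i+1}(\Phi(t,s))\le2e^{\lambda_{i+1}(t-s)}$. Take $p_t^\top=[1,X_t]$ from the case $i=1$, or $p_t=1$ if $n=1$. \qed
\end{proof}

\paragraph{Conventions.}
We fix the controller's coins. Let $q_s$ be the number of queries to $\hat g_s$ made before step $s$ is executed, and call the step \emph{queried} if $q_s>0$. A \emph{window} is an interval $[t,t+W]$ such that step $t-1$ has a kick. It contains $O(1)$ kicks. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $R^{O(1)}\sqrt\xi$. This is preserved by union bounds over $R^{O(1)}$ events.

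Each argument below conditions on some of the random objects and exposes the others as the run uses them. A random vector $Z$ is \emph{spread} if, given the past, $\mathbb E\norm Z=O(1)$ and $c^\top Z$ has density $O(1)$ for every unit vector $c$. A kick divided by $\delta$ is spread.

\begin{lemma}[Cancellation is unlikely]\label{lem:anti}
\textup{(a)} If $Z$ is spread, and the vector $y$ and scalar $\sigma$ are determined by the past, then w.h.p.\ $\norm{y+\sigma Z}\ge\xi\max(\norm y,|\sigma|)$.

\textup{(b)} At each unqueried step $s$ of a window, let $y_s,a_s$ be scalars determined by a past that does not include $\gamma_s$. Then w.h.p.\ $|y_s+\gamma_sa_s|\ge e^{-\ell_s}|y_s|$ for numbers $\ell_s\ge0$ with $\sum_s\ell_s\le\alpha R$.
\end{lemma}
\begin{proof}
(a) Assume $\sigma\ne0$. If $|\sigma|\ge\sqrt\xi\norm y$, failure puts $Z$ in a fixed ball of radius $\sqrt\xi$. Otherwise it forces $\norm Z\ge(1-\xi)/\sqrt\xi$. Both events have probability $O(\sqrt\xi)$.

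(b) Take the least valid $\ell_s$, which is $0$ if $y_sa_s=0$. Otherwise the logarithm of $z=\gamma_s|a_s/y_s|$ has conditional density at most $1/M$, so
\[
\mathbb E[e^{\ell_s/2}\mid\text{past}]\le1+\frac1M\int_0^2\big(|1-z|^{-1/2}-1\big)\frac{dz}z\le1+\frac3M .
\]
The integral equals $\pi/2+\log2$. Iterating and applying Markov's inequality bounds the failure probability by $e^{3(W+1)/M-\alpha R/2}\le e^{-\alpha R/4}$. \qed
\end{proof}

\paragraph{Fresh directions.}
Condition on $\gamma_s$ and $E_s$. For $\cB$, evaluating step $s$ at $(x,u)$ reveals $G_s$ only on the vector $(x,\gamma_su)$. For $\cD$ and $\cK$, it reveals $G_s''$ only on $u$. List these vectors for the $q_s$ queries and then for the executed pair. Orthonormalize them in order, dropping dependent ones. For an untruncated Gaussian matrix, rotation invariance makes the image of each new unit vector $v$ standard Gaussian given the past.

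Each argument uses this for at most $n$ matrices. Restoring their truncation multiplies failure probabilities by at most $2^n$. We may thus treat these images as spread and also use $\norm{G_s}\le2n$.

For $\cD$ and $\cK$, call the vectors $(B^\circ+\kappa G_s'')v$ the \emph{input directions} of step $s$. There are at most $q_s+1$ of them. Each is spread and has norm $O(1)$, and $B_su_s$ lies in their span.

\paragraph{Partly filled determinants.}
We follow square matrices whose columns are filled as the run proceeds. Each column is multiplied by a fixed weight matrix, which is the identity unless specified. Let $Y$ be the largest absolute determinant obtainable by putting coordinate vectors in the empty columns. Fix a maximizing choice. The determinant is linear in each column, so Lemma~\ref{lem:anti}(a) gives the following w.h.p., for $Z$ spread and $a,\sigma$ determined by the past.
\begin{itemize}
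\item[(i)] Filling an empty column with $a+\sigma Z$ multiplies $Y$ by at least $\xi|\sigma|$.
\item[(ii)] Adding $\sigma Z$ to a filled column multiplies $Y$ by at least $\xi$.
\end{itemize}
Adding to a weighted column a combination of other filled, weighted columns leaves $Y$ unchanged.

\subsection{Detailed Proof of the Converse}\label{app:low}
The next two lemmas concern a fixed window $[t,t+W]\subset[0,T]$.

\begin{lemma}[Unqueried steps]\label{lem:coast}
Let vectors $c_s$ be functions of the drift matrices. W.h.p., at the unqueried steps of the window, $|c_{s+1}^\top x_{s+1}|\ge e^{-\ell_s}|c_{s+1}^\top A_sx_s|$ with $\ell_s\ge0$ and $\sum_s\ell_s\le2\alpha R$.
\end{lemma}
\begin{proof}
Condition on all $G_s$ and $E_s$. Apply Lemma~\ref{lem:anti}(b) to the action terms. Then apply Lemma~\ref{lem:anti}(a) to each of the $O(1)$ kicks, at a cost of $R^{1/4}$ each. \qed
\end{proof}

\begin{lemma}[Corrections with too few queries]\label{lem:short}
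There is $\zeta=e^{-O(R^{1/4})}$ such that the following hold w.h.p.\ for all $s\ge t-1$ and $k\ge0$ with $s'\coloneqq s+1+k\le t+W$.

\textup{(a)} For $\cD$, suppose $\sum_{s<l<s'}(q_l+1)<j\le r$. If step $s$ has a kick, then $\norm{x_{s'}^{\le j}}\ge\zeta\delta$. If $q_s=0$, then $\norm{x_{s'}^{\le j}}\ge\zeta\norm{x_s^{\le j}}$.

\textup{(b)} For $\cB$, suppose $k<d$. If step $s$ has a kick, then $\norm{x_{s'}}\ge\zeta\delta$. If $q_s\le n-km$, then $\norm{x_{s'}}\ge\zeta\norm{x_s}$. If $q_s=0$, then $|p_{s+1}^\top x_{s+1}|\ge\zeta\norm{x_s}$.
\end{lemma}
\begin{proof}
By a union bound we may fix $s$, $k<n$ and $j$. Write $\Psi=\Phi(s',s+1)$. The steps $s,\dots,s'-1$ contain at most one kick.

(a) Condition on all gains, on $E_l$ for $l\ne s$, and on $G_l$ for $l\notin(s,s')$. Work in the first $j$ coordinates, with a $j\times j$ matrix that is initially empty, so $Y=1$. Transport the input directions of the steps in $(s,s')$ to time $s'$ by the diagonal drift, which keeps them spread. Put them in columns $2,\dots,j$ in order of arrival. Stop if there are too many, which the hypothesis excludes.

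When step $s$ is executed, fill column $1$ with $\Psi x_{s+1}$. Add to it any later kick, transported to time $s'$. At the end, column $1$ differs from $x_{s'}^{\le j}$ by a combination of filled columns. Hence $Y=O(\norm{x_{s'}^{\le j}})$.

If step $s$ has a kick, (i) gives $Y\ge\xi^j\delta$. For the second claim, fix $i\le j$ and allow only $e_i$ in column $1$ while it is empty. Initially $Y$ is still $1$. If $q_s=0$, then $(E_s)_{ii}$ is unexposed when step $s$ is executed. Exposing it last, we have $\Psi x_{s+1}=a+\sigma(E_s)_{ii}e_i$ with $|\sigma|=\Omega(|x_{s,i}|)$. By Lemma~\ref{lem:anti}(a), filling the column multiplies $Y$ by at least $\xi|\sigma|$. With (i) and (ii), the final value is $\Omega(\xi^{j+1}|x_{s,i}|)$. Take a union bound over $i$.

(b) Condition on all gains and on $G_l$ for $l\ne s$. Let $U$ have $i=n-km\ge1$ orthonormal columns that are orthogonal to the ranges of $\Phi(s',l+1)B_l$ for all $s<l<s'$. Put
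\[
P=U^\top\Psi\big([e^{-\alpha}\Lambda,B^\circ]+\kappa G_s\big),\qquad v=(x_s,\gamma_su_s).
\]
Then $U^\top x_{s'}$ equals $Pv$, plus $\delta$ times a spread vector if there is a kick. By Lemma~\ref{lem:anti}(a), $\norm{x_{s'}}\ge\xi\norm{Pv}$, and also $\norm{x_{s'}}\ge\xi\delta$ if there is a kick.

Fill an $i\times i$ matrix with the images under $P$ of the first $i$ orthonormalized queries to step $s$, as they arrive. By (i), $Y\ge\xi^n$, and all columns have norm $O(1)$. If $q_s\le i$, the least singular value of $P$ on the span $V$ of the queries is therefore $\Omega(\xi^n)$. Write $v=v'+v''$ with $v'\in V$ and $v''\perp V$. Then $Pv=Pv'+\norm{v''}Z$ with $Z$ spread, so
\[
\norm{Pv}\ge\xi\max(\norm{Pv'},\norm{v''})=\Omega(\xi^{n+1}\norm{x_s}).
\]
Finally, $p_{s+1}$ is fixed by the conditioning. If $q_s=0$, then $p_{s+1}^\top x_{s+1}=p_{s+1}^\top w_s+\norm vZ$, where the scalar $Z$ is spread even given $w_s$. Apply Lemma~\ref{lem:anti}(a). \qed
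\end{proof}

\paragraph{Waiting times.}
For $1\le j\le r$, define $F_j(t)\in[0,\infty]$ from the sequence $(q_s)$ as follows.
\begin{itemize}
\item For $\cK$, $t+F_j(t)$ is the first $s\ge t$ with $q_t+\dots+q_s\ge j$.
\item For $\cD$, a \emph{run} is a maximal interval of queried steps, and its \emph{weight} is the sum of its $q_s$. Then $t+F_j(t)$ is the first step $s\ge t$ in a run of weight at least $j/2$.
\item For $\cB$, time $s$ \emph{ends a staircase} if $q_{s-1-k}\ge n-km+1$ for all $0\le k<d$. A staircase contains at least $Q$ queries. For every $j$, $t+F_j(t)$ is the first $s\ge t+d$ that ends one.
\end{itemize}
In each class, $t+F_j(t)$ is nondecreasing in $t$ and in $j$, and adding queries cannot increase it.

\begin{lemma}[Waiting-time inequality]\label{lem:wait}
There is $c_0$, depending only on $n$ and $\lambda$, such that the following holds w.h.p.\ for small $\alpha$. If a window $[t,t+W]\subset[0,T]$ has $\sum_sq_s\le R^{1/4}$ and all its states have norm at most $R\epsilon$, then
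\[
\sum_j\Delta_jF_j(t)\le(1+c_0\alpha)R .
\]
\end{lemma}
\begin{proof}
Put $t_0=t$ and $t_j=t+\min(F_j(t),W)$. We find a time $s$ in the window with
\begin{equation}\label{eq:goal}
\log\frac{\norm{x_s}}\delta\ \ge\ \sum_j\lambda_j(t_j-t_{j-1})-2\alpha W-2n\alpha R-O(\sqrt R).
\end{equation}
The left side is at most $R+\log R$. By \eqref{eq:abel}, this proves the inequality with $\min(F_j(t),W)$ in place of $F_j(t)$. Since $\Delta_rW\ge2R$, it follows that $F_r(t)<W$ when $c_0\alpha<1$. The truncation then has no effect.

\emph{Class $\cK$.} There are $R^{O(1)}$ possible tuples $(t_1,\dots,t_r)$, so we may fix one. Call the steps $t_1,\dots,t_{r-1}$ marked. Condition on the gains of the marked steps and on the matrices $G_s$ of the other steps.

Work in the first $r$ coordinates, with columns numbered $0,\dots,r-1$. Column $l\ge1$ has weight $\Lambda_+^{-t_l-1}$ and is assigned to step $t_l$. The input directions produced by \emph{queries} to a step fill its assigned columns as they arrive. Stop if a step in $[t,t_r)$ receives more queries before its execution than it has columns. This does not happen for the true tuple. Surplus queries to step $t_r$ are ignored.

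Column $0$ has weight $\Lambda_+^{-t}$ while empty. From time $t$ on, its weighted value at time $s$ is $\Lambda_+^{-s}x_s^{\le r}$. Putting $e_{l+1}$ in column $l$ shows that initially
\[
Y=\Omega\big(e^{-\sum_j\lambda_jt_{j-1}}\big).
\]
By (i), filling column $0$ after the kick multiplies $Y$ by at least $\xi\delta$. Each other filling multiplies it by at least $\xi$.

Step $s\in[t,t_r)$ adds $\Lambda_+^{-s-1}(B_su_s+w_s)^{\le r}$ to column $0$. At a marked step, the action term is a combination of filled columns plus a multiple of at most one new input direction. By (ii) it costs at most a factor $\xi$, as does each kick. An unmarked step is unqueried. Applying Lemma~\ref{lem:anti}(b) to the currently maximizing determinant, the actions at all such steps together cost at most a factor $e^{-\alpha R}$.

At time $t_r$, Lemma~\ref{lem:det} gives $Y=O(\norm{x_{t_r}}e^{-\sum_j\lambda_jt_j})$. Comparing the two bounds on $Y$ proves \eqref{eq:goal}.

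\emph{Class $\cD$.} For $t\le s<t_r$ let $j(s)=\min\{j:s<t_j\}$. This is nondecreasing, and $\sum_s\lambda_{j(s)}$ is the sum in \eqref{eq:goal}. Every run meeting $[t,t_r)$ has weight, and hence length, less than $r/2$. If this interval has no unqueried step, then $t_r-t<n$, and \eqref{eq:goal} holds at $s=t$ by Lemma~\ref{lem:short}(a) with $k=0$.

Otherwise, follow $\norm{x_s^{\le j(s)}}$ along the unqueried steps of $[t,t_r)$. If a run of weight $K$ meets $[t,s)$, then $j(s)>2K$, while the sum of $q_l+1$ over that run is at most $2K$. Lemma~\ref{lem:short}(a) therefore applies across each run. It shows that the quantity is at least $\zeta\delta$ at the first unqueried step, and that it loses at most a factor $\zeta$ across each later run.

Between adjacent unqueried steps, apply Lemmas~\ref{lem:adm} and~\ref{lem:coast} to each of $e_1,\dots,e_r$. The quantity grows by at least $e^{\lambda_{j(s)}-2\alpha-\ell_s}$, where $\sum_s\ell_s\le2r\alpha R$. There are at most $R^{1/4}$ runs, each shorter than $n$ steps. So \eqref{eq:goal} holds at the last unqueried step.

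\emph{Class $\cB$.} Start from $s=t_1-1$ and move backward by the first applicable rule.
\begin{enumerate}
\item If $s<t+d$, stop. Lemma~\ref{lem:short}(b) gives $\norm{x_s}\ge\zeta\delta$.
\item If step $s-1$ is queried, use that $s$ does not end a staircase. Some $k<d$ has $q_{s-1-k}\le n-km$, so $\norm{x_s}\ge\zeta\norm{x_{s-1-k}}$. Move to $s-1-k$.
\item Otherwise let $[s_0,s)$ be the longest interval of unqueried steps with $s_0\ge t$. Apply the last part of Lemma~\ref{lem:short}(b) at $s_0$, and Lemmas~\ref{lem:adm} and~\ref{lem:coast} to the vectors $p_l$ afterwards. This gives
\[
\norm{x_s}\ge\tfrac12\zeta\exp\Big((\lambda_1-2\alpha)(s-s_0-1)-\sum_{s_0<l<s}\ell_l\Big)\norm{x_{s_0}}.
\]
Move to $s_0$.
\end{enumerate}
Rule 2 is used at most $R^{1/4}$ times, and rule 3 is never used twice in a row. Multiplying the inequalities proves \eqref{eq:goal}, whose sum here equals $\lambda_1(t_1-t)$. \qed
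\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}.}
There are $O(T/R)$ windows. By Markov's inequality, with probability $1-o(1)$ the implication of Lemma~\ref{lem:wait} fails in only $o(T/R)$ of them. Suppose that this holds together with the event in the theorem. We derive a contradiction.

Each time lies in $O(1)$ windows. Since $N=O(T/R)$, only $O(T/R^{5/4})$ windows have more than $R^{1/4}$ queries. At most $T/R^2$ states have norm above $R\epsilon$. Only $O(1)$ windows extend beyond $T$, and $T\ge R^2$. So all but $o(T/R)$ windows satisfy the inequality of Lemma~\ref{lem:wait}.

At the start $t$ of each exceptional window, and at $t=0$ and $t=T$, add $n+1$ fictitious queries to each of the steps $t,\dots,t+n-1$. Then $F_j(t)\le n$ at those times, and the new total is $N'\le N+o(T/R)$. Every $t\in[0,T]$ is at most $L$ steps before a window start or before $T$. By monotonicity of $t+F_j(t)$,
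\begin{equation}\label{eq:all}
\sum_j\Delta_jF_j(t)\le R'\coloneqq(1+c_0\alpha)R+\lambda_1L\qquad(0\le t\le T).
\end{equation}
The rest is counting.

\emph{Class $\cB$.} Here $F_1(t)\le R'/\lambda_1$. Iterating $t\mapsto t+F_1(t)$ from $0$ produces at least $\lambda_1T/R'$ disjoint staircases. Thus $N'\ge Q\lambda_1T/R'$.

\emph{Class $\cK$.} List the queried steps with multiplicity as $s_1\le s_2\le\cdots$, and let $K$ of them be below $T$. For $k\le K$ we have $F_j(s_k+1)\ge s_{k+j}-s_k-1$. The fictitious queries at $0$ and $T$ give
\[
\sum_{k\le K}(s_{k+j}-s_k)=\sum_{i=1}^j(s_{K+i}-s_i)\ge jT .
\]
Summing \eqref{eq:all} at $t=s_k+1$ over $k\le K$ and using \eqref{eq:abel} yields $N'(R'+\lambda_1)\ge hT$.

\emph{Class $\cD$.} Let $N_j\ge1$ be the number of runs of weight at least $j/2$. Then $N_j$ is nonincreasing and $\sum_jN_j\le2N'$. At least $T-N'$ steps in $[0,T)$ are unqueried. Each has $F_j\ge1$, and at most $N_j$ of them share a value of $F_j$. Hence $\sum_{t<T}F_j(t)\ge(T-N')^2/(2N_j)$, and \eqref{eq:all} gives
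\begin{equation}\label{eq:prod}
\Big(\sum_jN_j\Big)\Big(\sum_j\frac{\Delta_j}{N_j}\Big)\le\frac{4N'R'T}{(T-N')^2}.
\end{equation}
For $0\le i\le\log_2r$, let $\omega_i$ be the sum of $\Delta_j$ over $2^i\le j<2^{i+1}$, $j\le r$. By monotonicity of $N_j$ and Cauchy--Schwarz, the left side of \eqref{eq:prod} is at least
\[
\Big(\sum_i2^{i-1}N_{2^i}\Big)\Big(\sum_i\frac{\omega_i}{N_{2^i}}\Big)\ge\frac12\Big(\sum_i\sqrt{2^i\omega_i}\Big)^2 .
\]
Since $\lambda_{2^i}=\sum_{l\ge i}\omega_l$, we also have
\[
S\le\sum_i\sqrt{2^i\lambda_{2^i}}\le\sum_i2^{i/2}\sum_{l\ge i}\sqrt{\omega_l}\le\sqrt{12}\,\sum_l\sqrt{2^l\omega_l}.
\]
So the left side of \eqref{eq:prod} is at least $S^2/24$. As $N'=o(T)$, we get $N'\ge(1-o(1))S^2T/(96R')$.

In all three cases, therefore,
\[
N\ge\Big(\frac{H^-}{1+(c_0+\lambda_1)\alpha}-o(1)\Big)\frac TR .
\]
For $\alpha$ small in terms of $\eta$ and $R$ large, this contradicts $N\le(H^--\eta)T/R$. The event in the theorem thus has probability $o(1)$, uniformly in the controller's coins and in $T\ge R^2$. \qed

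\subsubsection{Proof of Corollary~\ref{cor:regret}.}
For these instances (A1) holds for every $\epsilon$. Apply Theorem~\ref{thm:upper} with $\eta/2$ and $R=(H^++\eta/2)/q$. The cost, and hence the regret, is at most $2\epsilon^2T$.

For the lower bound, apply Theorem~\ref{thm:lower} with $\eta/2$ and $R=(H^--\eta/2)/q$. Any controller with $N\le qT$ has cost above $\epsilon^2T$ with probability at least $1/2$. The clairvoyant optimum costs $O(\delta^2T)$, since by (A3) each kick can be cancelled in $d$ steps. So the expected regret is at least $\epsilon^2T/4$ on some instance.

In both cases $\epsilon^2=\delta^2e^{2R}$, and the spare factor $e^{\eta/q}$ absorbs the constants. \qed

\end{document}
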